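# Generalization via Finite Problem Instances: A Short Proof of the Main Theorem of Analytical Learning Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Kawaguchi, Bengio, Verma and Kaelbling (2018). That theorem bounds the generalization gap by the product of a variation and a discrepancy, and expresses the gap exactly as an integral against a signed measure. For the bound, we replace the true measure by a finitely supported one whose expected error is no smaller and whose discrepancy is no larger. A finite telescoping sum then finishes the proof. For the exact expression, one compactness argument produces the signed measure. Unlike the original proof, ours uses no decomposition into completely monotone functions, no law of large numbers, and no measurability theorem for functions of bounded variation.

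## 1. Introduction

The Koksma–Hlawka inequality bounds an integration error by the variation of the integrand times the discrepancy of the sample (Koksma, 1942; Hlawka, 1961). Its standard proof uses multivariate Abel summation (Zaremba, 1968), and Götz (2002) extended it to general measures. Aistleitner and Dick (2015) found a simpler proof through a correspondence between functions and signed measures. Another proof follows from uniform approximation by step functions (Pausinger and Svane, 2015; Aistleitner et al., 2017). Recent applications still refer to Götz and to Aistleitner and Dick (e.g., Del Moral and Gerber, 2026; Hamdar and Wang, 2026).

Kawaguchi et al. (2018) based their *analytical learning theory* on this inequality and an accompanying identity. Their proof follows Aistleitner and Dick, whose argument is the simplest we know that yields both statements. It first splits the function into completely monotone parts (Leonov, 1998) and, under one-sided continuity, turns these parts into measures. It then removes the continuity assumption by means of an auxiliary random sample, the strong law of large numbers, the multivariate Glivenko–Cantelli theorem, and an auxiliary step function. Borel measurability is imported as a separate theorem.

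Our starting point is that the inequality needs no approximation. The dataset cuts the cube into finitely many cells, and moving probability mass inside these cells cannot increase the discrepancy. We may therefore move all the mass of each cell to one point where the loss is at least its average over the cell. The problem is then finite. The identity does require a limit, and we obtain it by compactness from the same finite formula that proves the inequality.

Section 3 states the theorem and explains the argument. It also corrects a misprint in the original statement, where "right-continuous" must read "left-continuous". Section 4 derives the measurability theorem as a by-product, and Section 5 compares the proofs and credits the ideas we borrow.

## 2. Preliminaries

Let $(\mathcal Z,\Sigma,\mu)$ be a probability space, and let $\hat y_{\mathcal A(S_m)}$ be the model that an algorithm $\mathcal A$ learns from a dataset $S_m$. We abbreviate its loss, a measurable function on $\mathcal Z$, by $h=L\hat y_{\mathcal A(S_m)}$. Given a dataset $Z_{m'}=\{z^{(1)},\dots,z^{(m')}\}$, possibly $S_m$ itself, the expected and empirical errors are

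$$
\mathbb E_\mu[h]=\int_{\mathcal Z}h\,d\mu,\qquad \hat{\mathbb E}_{Z_{m'}}[h]=\frac1{m'}\sum_{i=1}^{m'}h(z^{(i)}).
$$

Their difference is the *generalization gap*.

Let $\Omega=[0,1]^d$, ordered coordinate-wise, with extreme points $\mathbf 0$ and $\mathbf 1$. Write $[a,b]=\{t\in\Omega:a\le t\le b\}$. Measures on $\Omega$ are finite Borel measures, $\delta_x$ is the unit mass at $x$, and $\|\nu\|=|\nu|(\Omega)$ is the total variation of a signed measure $\nu$.

### 2.1 Discrepancy and variation

#### 2.1.1 Discrepancy of a dataset

A measurable map $\mathcal T:\mathcal Z\to\Omega$ gives two probability measures on $\Omega$:

$$
P=\mathcal T_*\mu=\mu\circ\mathcal T^{-1},\qquad Q=\frac1{m'}\sum_{i=1}^{m'}\delta_{\mathcal T(z^{(i)})}.
$$

We call the points $\mathcal T(z^{(i)})$ the *data points*. The *star-discrepancy* is

$$
D^*=D^*[\mathcal T_*\mu,\mathcal T(Z_{m'})]=\sup_{t\in\Omega}\big|(P-Q)([\mathbf 0,t])\big|.
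$$

#### 2.1.2 Variation of a function

A *grid* is a product $G=G_1\times\dots\times G_d$ of finite subsets of $[0,1]$, each containing $0$ and $1$. Every finite subset of $\Omega$ lies in a grid. For $t\in G$ with $t_j<1$, let $\Delta_jf(t)$ be the change in $f$ when $t_j$ moves up to the next element of $G_j$. For nonempty $J\subseteq\{1,\dots,d\}$, put

$$
\Delta_J=\prod_{j\in J}\Delta_j,\qquad G^J=\{t\in G: t_j<1\text{ for }j\in J,\ t_j=1\text{ for }j\notin J\}.
$$

The *Hardy–Krause variation* of $f:\Omega\to\mathbb R$ is

$$
V[f]=\sum_{J\ne\emptyset}\ \sup_G\sum_{t\in G^J}|\Delta_Jf(t)|.
$$

We use the variation only through the following classical telescoping formula (see, e.g., Owen, 2005). Appendix B contains its proof, together with all the other proofs.

**Proposition 1.** *Let $f:\Omega\to\mathbb R$. For each grid $G$, there is exactly one signed measure $\nu_G$ concentrated on $G$ such that*

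$$
f(x)=f(\mathbf 1)+\nu_G([x,\mathbf 1])\qquad\text{for all }x\in G.\tag{1}
$$

*Moreover, $\sup_G\|\nu_G\|=V[f]$.*

## 3. A finite basis of analytical learning theory

### 3.1 Decomposition of the expected error

The following is Theorem 1 of Kawaguchi et al. (2018), with part (i) in its two-sided form. An infimum over the empty set is read as $+\infty$.

**Theorem 1.** *Let $\mathcal F[h]$ consist of the pairs $(\mathcal T,f)$ such that $\mathcal T:\mathcal Z\to\Omega$ is measurable, $f:\Omega\to\mathbb R$ has $V[f]<\infty$, and $h=f\circ\mathcal T$. The following hold for all datasets $S_m$ and $Z_{m'}$.*

*(i) The generalization gap satisfies*

$$
\big|\mathbb E_\mu[h]-\hat{\mathbb E}_{Z_{m'}}[h]\big|\le\inf_{(\mathcal T,f)\in\mathcal F[h]}V[f]\,D^*[\mathcal T_*\mu,\mathcal T(Z_{m'})].
$$

*(ii) If $(\mathcal T,f)\in\mathcal F[h]$ and $f$ is left-continuous in each coordinate separately, then there is a signed measure $\nu_f$ with*

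$$
f(x)=f(\mathbf 1)+\nu_f([x,\mathbf 1])\quad\text{for all }x\in\Omega,\qquad\|\nu_f\|=V[f],\tag{2}
$$

*and*

$$
\mathbb E_\mu[h]=\hat{\mathbb E}_{Z_{m'}}[h]+\int_\Omega(P-Q)([\mathbf 0,t])\,d\nu_f(t).\tag{3}
$$

**Remark 1.** The original statement of (ii) says "right-continuous", whereas the original proof assumes left-continuity. The printed version is false (Example 2). By continuity of measures, every function $x\mapsto\nu([x,\mathbf 1])$ is left-continuous in each coordinate. Hence (ii), as stated here, covers every $f$ for which its conclusion can hold.

**Remark 2.** Part (i) assumes no continuity of $f$, and $P$ may have atoms or be singular. The pair $(\mathcal T,f)$ may depend on both datasets.

### 3.2 Reduction to grids

To prove (i), cut each axis at the coordinates of the data points, keeping every cut point as a piece of its own. The products of these pieces are the cells. Every box $[\mathbf 0,t]$ lies between two boxes that are unions of cells and contain the same data points. Moving mass within cells changes the measure of neither box, so it cannot increase $D^*$. After each cell is collapsed to a point of at least average loss, both measures live on a grid, and Proposition 1 applies.

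To prove (ii), note that Proposition 1 solves (2) on any finite set of points, with norm at most $V[f]$. The equation at a point $x$ need not survive weak limits, because mass can move onto the boundary of $[x,\mathbf 1]$. We therefore relax it to two inequalities that do survive. Compactness gives a solution of all these inequalities at once, and left-continuity turns them back into equations.

### 3.3 Examples

The first example shows the whole argument for (i) with one data point.

**Example 1.** Let $\mu$ be uniform on $[0,1]$, let $\mathcal T$ be the identity, and let $1/2$ be the only data point, so that $D^*=1/2$. The cells are $[0,1/2)$, $\{1/2\}$ and $(1/2,1]$. Choose $a<1/2<b$ at which $f$ is at least its mean over the respective cell. Then

$$
\int_0^1 f(x)\,dx-f(\tfrac12)\le\tfrac12\big(f(a)-f(\tfrac12)\big)+\tfrac12\big(f(b)-f(\tfrac12)\big)\le\tfrac12V[f].
$$

The second example justifies the correction in Remark 1.

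**Example 2.** The indicator function $f$ of $[0,1/2)$ is right-continuous on $[0,1]$, and $V[f]=1$. Equation (2) would give $\nu_f([x,1])=1$ for all $x<1/2$, and hence $\nu_f([1/2,1])=1$. This contradicts $f(1/2)=f(1)=0$.

## 4. Application to measurability

The proof of Theorem 1 uses only the measurability of $h$, which the definition of the expected error presupposes. Even this is automatic when $\mathcal F[h]$ is nonempty, by the following result of Aistleitner et al. (2017, Theorem 3.1). It is an input to the original proof. Here it follows in a few lines from the compactness argument.

**Proposition 2.** *If $V[f]<\infty$, then $f$ is Borel measurable.*

## 5. Discussion

Table 1 compares the two proofs, including the results that each one imports.

**Table 1.** Ingredients of the two proofs of Theorem 1.

| | Aistleitner and Dick (2015); Kawaguchi et al. (2018) | This paper |
|---|---|---|
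| Part (i) is deduced from | part (ii) | a finite sum |
| Discontinuous $f$ requires | a random sample, two limit theorems and a step function | no additional step |
| $\nu_f$ is built from | Leonov's theorem and a Jordan decomposition of $f$ | Proposition 1 and compactness |
| Measurability of $f$ is | assumed or imported | not needed, and follows |

Several ingredients have precedents. Niederreiter (1972) observed that the star-discrepancy is determined by the open and closed boxes of the grid generated by the data (see also Doerr et al., 2014). Enclosing a box between two such boxes is the usual bracketing device. Moving the measure that represents a *function* onto a grid is familiar in regression (e.g., Ki and Guntuboyina, 2026, Lemma 1). Obtaining a Stieltjes measure by compactness is the idea of Helly's selection theorem. The passage from (2) to (3) by Fubini's theorem is the one used by Aistleitner and Dick (2015). The induction over exceptional hyperplanes in Proposition 2 is that of Aistleitner et al. (2017).

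The construction closest to ours is in the proof of Theorem 4.2 of Aistleitner et al. (2017), which also selects one point in every face of a grid. Their grid is chosen from the completely monotone parts of $f$ and is refined until a step function approximates $f$ uniformly. Our cells are chosen from the data and are never refined, and $f$ may oscillate strongly on them. What replaces approximation is the choice of a point of at least average loss. We have not seen this exact reduction (Lemma 1) in earlier work.

The reduction uses the finite support of $Q$, which always holds in Theorem 1. The inequality of Götz (2002) also covers two arbitrary probability measures, a case we do not treat.

# Appendix

## A. Additional discussions

### A.1 Agreement of the definitions

For $J=\{j_1,\dots,j_k\}$, the $J$-th term of our $V[f]$ is the Vitali variation $V^{(k)}[f_{j_1\dots j_k}]$ of Kawaguchi et al. (2018). Their sums omit the first interval of each partition, but their partitions may repeat points. Repeating the point $0$ makes the omitted terms vanish, so the two suprema agree.

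### A.2 Textbook facts used for part (ii)

Besides bounded convergence and Fubini's theorem, we use two standard facts (Bogachev, 2007, Chapter 8). Give the nonnegative measures on $\Omega$ the weak topology, which is generated by the maps $\alpha\mapsto\int\varphi\,d\alpha$ with $\varphi$ continuous.

- **Compactness.** For each $M<\infty$, the set $\{\alpha:\alpha(\Omega)\le M\}$ is compact.
- **Portmanteau theorem.** The map $\alpha\mapsto\alpha(A)$ is lower semicontinuous if $A$ is open in $\Omega$, and upper semicontinuous if $A$ is closed.

Part (i) uses neither fact.

## B. Proofs

### B.1 Proof of Proposition 1

For $g:G\to\mathbb R$, let $R_jg(x)$ be the sum of $g(t)$ over the $t\in G$ with $t_j\ge x_j$ and $t_k=x_k$ for all $k\ne j$. By telescoping, $R_j$ is invertible, with

$$
R_j^{-1}g(t)=\begin{cases}-\Delta_jg(t)&\text{if }t_j<1,\\ g(t)&\text{if }t_j=1.\end{cases}
$$

In terms of the masses $c(t)=\nu_G(\{t\})$, equation (1) reads $R_1\cdots R_d\,c=f-f(\mathbf 1)$. It therefore has a unique solution, namely $c(\mathbf 1)=0$ and $c(t)=(-1)^{|J|}\Delta_Jf(t)$ for $t\in G^J$. Thus

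$$
\|\nu_G\|=\sum_{J\ne\emptyset}\sum_{t\in G^J}|\Delta_Jf(t)|.
$$

Adding a point to some $G_j$ splits certain differences into two summands, so no inner sum decreases. Since finitely many grids have a common refinement, the supremum over $G$ can be taken separately for each $J$. This gives $V[f]$. ∎

### B.2 Proof of Theorem 1

Fix $(\mathcal T,f)\in\mathcal F[h]$. Every point lies in a grid, so Proposition 1 gives $|f-f(\mathbf 1)|\le V[f]$. In particular, $h$ is bounded and hence integrable. We prove one lemma for each part of the theorem.

**Lemma 1.** *There is a finitely supported probability measure $P'$ on $\Omega$ such that*

$$
\mathbb E_\mu[h]\le\int f\,dP'\qquad\text{and}\qquad\big|(P'-Q)([\mathbf 0,t])\big|\le D^*\quad\text{for all }t\in\Omega.
$$

*Proof of Lemma 1.* Partition the $j$-th axis $[0,1]$ into *pieces*: the $j$-th coordinates of the data points, as singletons, and the maximal intervals that remain. A *cell* is a product of pieces. The cells form a finite Borel partition of $\Omega$, and each data point is a cell by itself.

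For each cell $C$ with $P(C)>0$, choose $z_C\in\mathcal T^{-1}(C)$ with

$$
P(C)\,h(z_C)\ge\int_{\mathcal T^{-1}(C)}h\,d\mu.
$$

This is possible because a function cannot lie strictly below its mean everywhere on a set of positive measure. Put $P'=\sum_CP(C)\,\delta_{\mathcal T(z_C)}$. Summing over these cells gives the first inequality.

Now let $B=[\mathbf 0,t]$. Let $B^-$ be the union of the cells contained in $B$, and let $B^+$ be the union of the cells that meet $B$. Then $B^-\subseteq B\subseteq B^+$, and the following hold.

- $P'(B^\pm)=P(B^\pm)$, because $P'$ and $P$ agree on every cell.
- $Q(B^\pm)=Q(B)$, because each data point is a cell.
- $|(P-Q)(B^\pm)|\le D^*$. Indeed, $B^-$ is the product over $j$ of the unions of the pieces contained in $[0,t_j]$, and $B^+$ is the analogous product for the pieces that meet $[0,t_j]$. Each factor has the form $[0,a]$ or $[0,a)$. So $B^\pm$ is empty or is the union of an increasing sequence of boxes $[\mathbf 0,s]$, and the bound follows by continuity of measures.

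Therefore

$$
-D^*\le(P-Q)(B^-)\le(P'-Q)(B)\le(P-Q)(B^+)\le D^*.\qquad∎
$$

For $y\in\Omega$, let $F_y=[y,\mathbf 1]$, and let $U_y$ be its interior relative to $\Omega$. The $j$-th factor of $U_y$ is $(y_j,1]$ if $y_j>0$, and $[0,1]$ if $y_j=0$.

**Lemma 2.** *Let $g:\Omega\to\mathbb R$ and $M<\infty$. Suppose that for every finite $A\subseteq\Omega$, some signed measure $\nu$ with $\|\nu\|\le M$ satisfies $g(y)=\nu(F_y)$ for all $y\in A$. Then there are nonnegative measures $\alpha,\beta$ with $\alpha(\Omega)+\beta(\Omega)\le M$ such that, for all $y\in\Omega$,*

$$
\alpha(U_y)-\beta(F_y)\le g(y)\le\alpha(F_y)-\beta(U_y).\tag{4}
$$

*Proof of Lemma 2.* The pairs $(\alpha,\beta)$ of nonnegative measures with $\alpha(\Omega)+\beta(\Omega)\le M$ form a compact space. On this space, the left side of (4) is lower semicontinuous and the right side is upper semicontinuous. Hence the pairs that satisfy (4) at a given $y$ form a closed set $K_y$. For finite $A$, the intersection $\bigcap_{y\in A}K_y$ contains the pair $(\nu^+,\nu^-)$ of positive and negative parts of the given $\nu$. By compactness, $\bigcap_{y\in\Omega}K_y$ is nonempty. ∎

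*Proof of Theorem 1.*

**The bound (first statement).** Take $P'$ from Lemma 1, and a grid $G$ that contains the supports of $P'$ and $Q$. Integrate (1) against $P'-Q$. The constant $f(\mathbf 1)$ cancels, and exchanging two finite sums gives

$$
\mathbb E_\mu[h]-\hat{\mathbb E}_{Z_{m'}}[h]\le\int f\,d(P'-Q)=\sum_{t\in G}\nu_G(\{t\})\,(P'-Q)([\mathbf 0,t])\le V[f]\,D^*.
$$

The same argument applies to $-h$ and $-f$. Taking the infimum over $(\mathcal T,f)$ proves (i).

**The signed measure (second statement).** Assume that $f$ is left-continuous in each coordinate. By Proposition 1, Lemma 2 applies with $g=f-f(\mathbf 1)$ and $M=V[f]$. Put $\nu_f=\alpha-\beta$, so that $\|\nu_f\|\le V[f]$.

Fix $x\in\Omega$. In (4), take $y_j=0$ where $x_j=0$, and $0<y_j<x_j$ elsewhere. Let the latter coordinates increase to $x_j$, one coordinate after another. As $y_j\uparrow x_j$, the indicators of $(y_j,1]$ and $[y_j,1]$ both converge pointwise to the indicator of $[x_j,1]$. By bounded convergence, both outer terms of (4) have the iterated limit $\nu_f([x,\mathbf 1])$. By left-continuity, the middle term has the iterated limit $f(x)-f(\mathbf 1)$. This proves the first equation in (2).

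For the second, let $G$ be a grid, and let $r:\Omega\to G$ round each coordinate down. For $x\in G$, we have $r(t)\ge x$ if and only if $t\ge x$. So the image measure $r_*\nu_f$ satisfies (1), and by uniqueness it equals $\nu_G$. Hence $\|\nu_G\|\le\|\nu_f\|$, and taking the supremum over $G$ gives $V[f]\le\|\nu_f\|$.

**The identity (second statement).** By (2), $h(z)=f(\mathbf 1)+\nu_f([\mathcal T(z),\mathbf 1])$. Fubini's theorem, applied to the measurable set $\{(z,t):\mathcal T(z)\le t\}$, gives

$$
\mathbb E_\mu[h]=f(\mathbf 1)+\int_\Omega P([\mathbf 0,t])\,d\nu_f(t),\qquad
\hat{\mathbb E}_{Z_{m'}}[h]=f(\mathbf 1)+\int_\Omega Q([\mathbf 0,t])\,d\nu_f(t).
$$

Subtracting yields (3). ∎

### B.3 Proof of Proposition 2

By Proposition 1, it suffices to show that every $g$ satisfying the hypothesis of Lemma 2 is Borel. We use induction on $d$. The case $d=0$, where $\Omega$ is a single point, is trivial.

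Take $\alpha,\beta$ from Lemma 2. Only countably many slices $\{t\in\Omega:t_j=a\}$ have positive $(\alpha+\beta)$-measure. If $y$ lies in none of them, then $F_y\setminus U_y$ is null, and (4) gives $g(y)=\alpha(F_y)-\beta(F_y)$. This expression is Borel in $y$ by Fubini's theorem.

On each exceptional slice $\{t_j=a\}$, the function $g$ satisfies the hypothesis of Lemma 2 in the other $d-1$ variables. To see this, restrict each $\nu$ to $\{t_j\ge a\}$ and project out the $j$-th coordinate, which does not increase its norm. By induction, $g$ is Borel on that slice. Thus $g$ is Borel on each of countably many Borel sets that cover $\Omega$, and so it is Borel. ∎
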